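# Limiting Convex Subdifferential Calculus by a Change of Norm

Claude

*Autonomous unpublished manuscript*

We give a short proof of Penot's limiting formulas for the subdifferential of a sum of two closed proper convex functions on a Banach space, and of the composition of such a function with a continuous affine map. One application of Ekeland's principle in a weighted product norm yields the approximating subgradients, the coupling condition and, in the reflexive case, the strong sequential form.

Let $g$ be a closed proper convex function, let $A$ be a continuous linear operator between Banach spaces, and let $y_0:=Ax_0\in\operatorname{dom}g$. Without a qualification condition, a subgradient $x_0^*$ of $g\circ A$ at $x_0$ need not belong to $A^T(\partial g(y_0))$. Penot [10, Theorem 2.2] proved that it is nevertheless the weak\* limit of a net $(A^Ty_n^*)$, where

$$y_n^*\in\partial g(y_n),\qquad \|y_n-y_0\|\to0,\qquad g(y_n)\to g(y_0),\qquad \langle y_n^*,y_n-y_0\rangle\to0. \tag{0.1}$$

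He also showed that this property characterizes the subgradients of $g\circ A$, and deduced a rule for sums [10, Theorem 2.3]. Closely related formulas are due to Attouch, Baillon and Théra [1] and to Thibault [13], [14]. The delicate requirement in (0.1) is the last one, the coupling condition, because $(y_n^*)$ may be unbounded.

We know of two methods of proof. The first, followed in [10], starts from the Hiriart-Urruty–Phelps calculus of $\varepsilon$-subdifferentials [7] (see also [6]). It then replaces approximate subgradients by exact ones, using a refinement of the Brøndsted–Rockafellar theorem [4] which goes back to Borwein [2]. The second is the decoupling method of nonsmooth analysis (see [3], and [9], [11] for convex functions). There one penalizes the constraint $y=Ax$ and takes approximate minimizers of the penalized functions. One must show that these points converge and that the penalty tends to zero, and then compute the subdifferential of the penalty to control the coupling term.

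The proof below uses neither $\varepsilon$-subdifferentials nor a penalty. We leave the function

$$h(x,v):=g(y_0+Ax+v)-g(y_0)-\langle x_0^*,x\rangle$$

unchanged and use the norm $\max(\|x\|,k\|v\|)$, with $x$ restricted to a reflexive subspace. For large $k$ the origin almost minimizes $h$ on the unit ball, so $h$ has a small subgradient $z^*$ at a small point $z$. This one pair gives all the required estimates. In particular, the coupling condition reduces to $|\langle z^*,z\rangle|\le\|z^*\|\,\|z\|$, which holds whatever the weight $k$.

The ingredients are classical. The function $h$ is the usual perturbation function of conjugate duality [12]. The restriction to finite dimensional subspaces and the compactness argument that selects $k$ come from the decoupling method. Ekeland's principle is applied with an adapted norm in [2] and [10], where the norm is built from an approximate subgradient obtained beforehand, and with weighted product metrics in regularity theory [8]. Our contribution is the observation that the weighted norm replaces all the remaining steps of either method.

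## 1. Preliminaries

All spaces are real, functions take values in $\mathbb R\cup\{\infty\}$, and a closed function is a lower semicontinuous one. We write $B_Z$ for the closed unit ball of $Z$ and $A^T$ for the transpose of $A$.

We use the Hahn–Banach separation theorem, its consequence that closed convex sets are weakly closed, and the fact that bounded sequences in a reflexive space have weakly convergent subsequences. The only other result we quote is Ekeland's principle [5]:

*Let $h$ be a closed proper function, bounded below on a complete metric space $(M,d)$. If $\varepsilon>0$ and $h(z_0)\le\inf_Mh+\varepsilon^2$, then some $z\in M$ with $d(z,z_0)\le\varepsilon$ and $h(z)\le h(z_0)$ minimizes $h+\varepsilon d(\cdot,z)$ on $M$.*

The next lemma is a local form of the Brøndsted–Rockafellar theorem for the zero functional. We include its standard proof.

**Lemma 1.1.** *Let $h$ be a closed convex function on a Banach space $Z$ and let $0<\varepsilon<1$. If $h(0)=0$ and $h\ge-\varepsilon^2$ on $B_Z$, then there are $z\in Z$ and $z^*\in\partial h(z)$ with*

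$$\|z\|\le\varepsilon,\qquad\|z^*\|\le\varepsilon,\qquad|h(z)|\le\varepsilon^2 .$$

**Proof.** Ekeland's principle on $B_Z$ gives a point $z$, with $\|z\|\le\varepsilon$ and $-\varepsilon^2\le h(z)\le0$, which minimizes $h+\varepsilon\|\cdot-z\|$ on $B_Z$. Since $\|z\|<1$, convexity makes this minimum global. Thus the epigraph of $h$ is disjoint from the open convex set $\{(z',r):r<h(z)-\varepsilon\|z'-z\|\}$. This set projects onto $Z$, so a separating hyperplane cannot be vertical. It is therefore the graph of a continuous affine function $a$ with

$$h(z)-\varepsilon\|\cdot-z\|\le a\le h .$$

Hence $a(z)=h(z)$, and the linear part $z^*$ of $a$ belongs to $\partial h(z)$ and has norm at most $\varepsilon$. □

## 2. The main results

For the composition rule, $X$ and $Y$ are Banach spaces, $A:X\to Y$ is linear and continuous, $b\in Y$, and $g$ is a closed proper convex function on $Y$. We put $f(x):=g(Ax+b)$, fix $x_0\in\operatorname{dom}f$ and set $y_0:=Ax_0+b$. We begin by approximating a subgradient of $f$ on one subspace.

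**Proposition 2.1.** *Let $x_0^*\in\partial f(x_0)$ and $c:=1+\|A\|+\|x_0^*\|$. For every reflexive closed subspace $L$ of $X$ and every $\varepsilon\in(0,1)$ there are $y\in Y$ and $y^*\in\partial g(y)$ such that*

$$\|(A^Ty^*-x_0^*)|_L\|\le\varepsilon, \tag{2.1}$$

$$\|y-y_0\|\le c\varepsilon,\qquad|g(y)-g(y_0)|\le c\varepsilon,\qquad|\langle y^*,y-y_0\rangle|\le c\varepsilon. \tag{2.2}$$

**Proof.** On $Z:=L\times Y$ consider the closed convex function

$$h(x,v):=g(y_0+Ax+v)-g(y_0)-\langle x_0^*,x\rangle$$

and the equivalent complete norms $\|(x,v)\|_k:=\max(\|x\|,k\|v\|)$, $k=1,2,\dots$. We have $h(0,0)=0$, and $h(x,0)\ge0$ for all $x\in L$ because $x_0^*\in\partial f(x_0)$.

For some $k$,

$$h(z)\ge-\varepsilon^2\quad\text{whenever }\|z\|_k\le1. \tag{2.3}$$

Otherwise the closed convex set $\{h\le-\varepsilon^2\}$ would contain, for each $k$, a point $(x_k,v_k)$ with $\|x_k\|\le1$ and $\|v_k\|\le1/k$. As $L$ is reflexive, a subsequence would converge weakly to a point $(\bar x,0)$ of this set, contradicting $h(\bar x,0)\ge0$.

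Fix such a $k$. Lemma 1.1, applied in $(Z,\|\cdot\|_k)$, gives $z=(x,v)$ and $z^*=(x^*,y^*)\in\partial h(z)\subset L^*\times Y^*$. Put $y:=y_0+Ax+v$. The relation $z^*\in\partial h(z)$ reads

$$g(y+A\xi+w)-g(y)\ge\langle x_0^*,\xi\rangle+\langle x^*,\xi\rangle+\langle y^*,w\rangle\qquad(\xi\in L,\ w\in Y).$$

The choice $\xi=0$ gives $y^*\in\partial g(y)$. The choice $w=-A\xi$, used for both $\xi$ and $-\xi$, gives $x^*=(A^Ty^*-x_0^*)|_L$. This proves (2.1), since $\|(\xi,0)\|_k=\|\xi\|$ and $z^*$ has dual norm at most $\varepsilon$. Finally,

$$\begin{aligned}
y-y_0&=Ax+v,\\
g(y)-g(y_0)&=\langle x_0^*,x\rangle+h(z),\\
\langle y^*,y-y_0\rangle&=\langle x_0^*,x\rangle+\langle z^*,z\rangle .
\end{aligned}$$

Here $\|x\|,\|v\|\le\varepsilon$ and $|h(z)|,|\langle z^*,z\rangle|\le\varepsilon^2$, so (2.2) follows. □

**Theorem 2.2** (Penot [10]). *A functional $x_0^*\in X^*$ belongs to $\partial f(x_0)$ if and only if there is a net $(y_n,y_n^*)$ satisfying (0.1) such that $A^Ty_n^*\to x_0^*$ in the weak\* topology. For any such net, each weak\* cluster point $y_0^*$ of $(y_n^*)$ satisfies $y_0^*\in\partial g(y_0)$ and $A^Ty_0^*=x_0^*$. When $X$ is reflexive, the net can be chosen to be a sequence with $\|A^Ty_n^*-x_0^*\|\to0$.*

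Since (0.1) passes to subnets, the characterization is unchanged if $x_0^*$ is only required to be a weak\* cluster point of $(A^Ty_n^*)$.

**Proof.** Let $x_0^*\in\partial f(x_0)$. Direct the pairs $n=(L,\varepsilon)$, where $L$ is a finite dimensional subspace of $X$ and $0<\varepsilon<1$, by increasing $L$ and decreasing $\varepsilon$. Choose $(y_n,y_n^*)$ by Proposition 2.1. Then (2.2) gives (0.1), and (2.1) gives the weak\* convergence, because each vector of $X$ eventually lies in $L$. If $X$ is reflexive, take instead $L=X$ and $\varepsilon=1/n$ for $n\ge2$.

Conversely, suppose that (0.1) holds and that $A^Ty_n^*\to x_0^*$ weak\*. The subgradient inequality at $y_n$ can be written

$$\langle y_n^*,w\rangle\le g(y_0+w)-g(y_0)+\eta_n\qquad(w\in Y), \tag{2.4}$$

where $\eta_n:=g(y_0)-g(y_n)+\langle y_n^*,y_n-y_0\rangle\to0$. Taking $w=A\xi$ and passing to the limit, we get $\langle x_0^*,\xi\rangle\le f(x_0+\xi)-f(x_0)$ for all $\xi\in X$. Thus $x_0^*\in\partial f(x_0)$.

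If a subnet of $(y_n^*)$ converges weak\* to $y_0^*$, then (2.4) gives $y_0^*\in\partial g(y_0)$, and the weak\* continuity of $A^T$ gives $A^Ty_0^*=x_0^*$. □

The rule for sums follows by means of the diagonal map, as in [10].

**Theorem 2.3** (Penot [10]). *Let $f_1,f_2$ be closed proper convex functions on a Banach space $X$, both finite at $x_0$. Then $x_0^*\in\partial(f_1+f_2)(x_0)$ if and only if there are nets $(x_{i,n},x_{i,n}^*)$, $i=1,2$, such that $x_{1,n}^*+x_{2,n}^*\to x_0^*$ in the weak\* topology and, for $i=1,2$,*

$$x_{i,n}^*\in\partial f_i(x_{i,n}),\quad\|x_{i,n}-x_0\|\to0,\quad f_i(x_{i,n})\to f_i(x_0),\quad\langle x_{i,n}^*,x_{i,n}-x_0\rangle\to0. \tag{2.5}$$

*When $X$ is reflexive, the nets can be chosen to be sequences with $\|x_{1,n}^*+x_{2,n}^*-x_0^*\|\to0$.*

**Proof.** Take $Y:=X\times X$, $Ax:=(x,x)$, $b:=0$ and $g(x_1,x_2):=f_1(x_1)+f_2(x_2)$. Then $A^T(x_1^*,x_2^*)=x_1^*+x_2^*$ and $\partial g(x_1,x_2)=\partial f_1(x_1)\times\partial f_2(x_2)$. By Theorem 2.2, it suffices to check that (2.5) is equivalent to (0.1) for $y_n=(x_{1,n},x_{2,n})$ and $y_n^*=(x_{1,n}^*,x_{2,n}^*)$.

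Clearly (2.5) implies (0.1). If (0.1) holds, the subgradient inequality gives

$$\alpha_{i,n}:=f_i(x_{i,n})-f_i(x_0)\le\langle x_{i,n}^*,x_{i,n}-x_0\rangle=:\beta_{i,n}.$$

Since $f_1$ and $f_2$ are closed, these four real nets have nonnegative lower limits. As $\alpha_{1,n}+\alpha_{2,n}\to0$ and $\beta_{1,n}+\beta_{2,n}\to0$, each of them tends to $0$. □

**Remark 2.4.** The product estimate usually obtained by penalization needs no further work. In the proof of Proposition 2.1 we have $\|y^*\|\le k\varepsilon$ and $\|v\|\le\varepsilon/k$, so that $\|y^*\|\,\|y-A(x_0+x)-b\|\le\varepsilon^2$. In Theorem 2.2 one may therefore also require

$$\|y_n^*\|\,\|y_n-Ax_n-b\|\to0\quad\text{for some }x_n\to x_0 .$$

In Theorem 2.3 this yields $\|x_{i,n}^*\|\,\|x_{1,n}-x_{2,n}\|\to0$ for $i=1,2$.

**Remark 2.5.** The reflexivity of $L$ served only to obtain (2.3), so the argument also covers [10, Proposition 2.1]. Let $\partial_\eta g(y_0)$ be the set of $u^*\in Y^*$ such that $\langle u^*,w\rangle\le g(y_0+w)-g(y_0)+\eta$ for all $w\in Y$. By Theorem 2.2 and (2.4), each $x_0^*\in\partial f(x_0)$ lies in the weak\* closure of $A^T(\partial_\eta g(y_0))$ for every $\eta>0$. This inclusion of Hiriart-Urruty and Phelps, the starting point of [10], is here a consequence.

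Suppose now that $A^T(\partial_\eta g(y_0))$ is weak\* closed for arbitrarily small $\eta>0$. Choose such an $\eta<\varepsilon^2$ and write $x_0^*=A^Tu^*$ with $u^*\in\partial_\eta g(y_0)$. Then $h(x,v)\ge\langle u^*,v\rangle-\eta$ on $X\times Y$, so (2.3) holds with $L=X$ for large $k$. Under this closedness assumption, Theorem 2.2 therefore holds with sequences and norm convergence in any Banach space $X$.
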